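# Automata for Distance-Based Anomaly Detection: Quasi-Polynomial Size Takes a Polylogarithmic Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unsupervised automata learning rests on the expectation that a small automaton can tell normal words from anomalies when the normal words are close in Levenshtein distance and the anomalies are far away. We study how large this gap must be in the worst case. Given a word $w$ of length $n$ and a radius $r\le n$, we ask for a deterministic finite automaton (DFA) that separates all words within distance $r$ of $w$ from all words at distance more than $Cr$. We prove that there are constants $a,c>0$ with the following properties. For $C=\log^a n$, a DFA with $2^{\log^a n}$ states always exists. For $C=\log^c n$ and all large $n$, some binary instance requires more than $2^{2^{\log^c n}}$ states. Hence, the best gap that DFAs of quasi-polynomial size can guarantee is $(\log n)^{\Theta(1)}$. The same holds for the best factor within which a deterministic one-pass algorithm can approximate the edit distance to a known word, if it carries polylogarithmically many bits between letters and its computation is otherwise unrestricted. In this regime, the best published method gives the factor $2^{O(\log n/\log\log n)}$.

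## 1 Introduction

Most algorithms for learning automata rely on labeled words or on a teacher. Lutz et al. [15] proposed to learn a DFA from unlabeled words instead, with anomaly detection as the main application. Their distance-based setting assumes that normal words have small Levenshtein distance from one another and large distance from the anomalies. Their two-bound setting assumes that a drastic difference between the two classes can be captured by a simple pattern.

These assumptions raise a question that precedes the choice of any learning algorithm: *does a large gap in edit distance guarantee that a small separating automaton exists?* An automaton reads its input once, whereas the best alignment of two words may only become clear at the very end.

We study this question for a single cluster. We fix a center $w$ of length $n$, a radius $r\le n$, and a gap $C$. A *detector* is a DFA that rejects every word within distance $r$ of $w$ and accepts every word at distance more than $Cr$. Our contributions are twofold.

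First, we show that a sufficiently large polylogarithmic gap always admits a detector of quasi-polynomial size, that is, with $2^{(\log n)^{O(1)}}$ states (Theorem 1). Earlier constructions replace pieces of the input by nearby factors of $w$ and lose a constant factor on each level of a recursion. We instead predict a distribution over factors of $w$ by online learning and let the next level test the prediction. The loss that compounds is then only $1+O(1/\log n)$ per level.

Second, we show that a sufficiently small polylogarithmic gap does not guarantee such a detector, even over the binary alphabet (Theorem 2). In particular, no constant gap does. The hard words encode an interactive proof in which an automaton can be cheated once per stage, and the effects of the stages add up.

Both results carry over to unlabeled samples (Corollary 1). They concern the number of states needed for error-free separation in the worst case. We do not bound the time needed to construct a detector, and the exponents in the two results do not match.

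#### Related Work

Automata that recognize a Levenshtein ball exactly are a classical tool [20]. With a gap, the logarithm of the number of states corresponds to memory in the *asymmetric streaming model* of Saks and Seshadhri [19], where one word is known and the other is read once.

In this model, Farhadi et al. [7] obtained the factor $O(2^{1/\delta})$ with $\tilde O(n^\delta/\delta)$ bits. They and Cheng et al. [5] also obtained the factor $1+\varepsilon$ with $\tilde O_\varepsilon(\sqrt n)$ bits. Li and Zheng [13] obtained the factor $2^{O(1/\delta)}$ with the distance in place of $n$ in the polynomial part of the space bound. When these recursions are run with polylogarithmic memory, their factor becomes $2^{O(\log n/\log\log n)}$. Unlike us, these works also account for the working space used between two letters.

The published lower bounds that we know concern the factor $1+\varepsilon$. They are $\Omega(1/\varepsilon)$ bits [13] and, without substitutions, $\Omega(\log^2 n/\varepsilon)$ bits [16], both over large alphabets. Embedding all words into $\ell_1$ cannot give Theorem 1, because this requires distortion $\exp(\Omega(\sqrt{\log n\log\log n}))$ [17].

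Our proofs borrow several ideas. Charging for shifts on every level of a tree, and building hard words from nested cyclic shifts, follow Andoni, Krauthgamer, and Onak [1]. Cheap shifts also drive non-embeddability results such as [10]. Our upper bound uses the Hedge algorithm [8]. Our lower bound uses a variant of the sum-check protocol [14] and a cut-and-paste argument in the style of [6, 9]. Interactive proofs were encoded in common subsequences by Chen et al. [4]. Our distance test is inspired by Reed–Muller testing [2] and by satisfiability in superposition [11]. Conversions to the binary alphabet with constant distortion are known [1, 18], and we prove the version we need.

## 2 Preliminaries

The *size* of a DFA is its number of states, a *sample* is a finite multi-set of words, and $\log$ has base two. We write $x[I]$ for the factor of $x$ on an interval $I$ and $\operatorname{lcs}(x,y)$ for the length of a longest common subsequence.

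The Levenshtein distance $\operatorname{ed}$ [12] counts insertions, deletions, and substitutions. It is a metric, and for all words $u,v,u',v'$ and letters $a,b$,

$$\operatorname{ed}(uu',vv')\le \operatorname{ed}(u,v)+\operatorname{ed}(u',v'),\qquad \operatorname{ed}(u,v)\le \operatorname{ed}(ua,vb)\le \operatorname{ed}(u,v)+1.$$

We call these properties *subadditivity* and *monotonicity*. Monotonicity also holds for letters added at the front. Moreover, $\operatorname{ed}(x,y)\ge |x|-\operatorname{lcs}(x,y)$.

For a function $F$ and a distribution $\nu$, we write $F(\nu)$ for the expectation of $F$ under $\nu$. For functions of two arguments, the arguments are sampled independently.

We use the following guarantee for Hedge [3, Theorem 2.2]. Let $\ell_1,\dots,\ell_T$ be arbitrary functions from an $m$-element set to $[-R,R]$, and let $P_t$ be the distribution proportional to $\exp(-\eta\sum_{s<t}\ell_s)$. For a suitable $\eta=\eta(m,R,T)$, all $t\le T$, and all $\sigma$,

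$$\sum_{s\le t}\ell_s(P_s)\le\sum_{s\le t}\ell_s(\sigma)+R\sqrt{2T\ln m}.\tag{1}$$

## 3 Problem Formulation

**Problem 1 (Gap Detection Problem).** Given a word $w$, a radius $r$, and a gap $C\ge1$, construct a DFA that rejects all $x$ with $\operatorname{ed}(x,w)\le r$ and accepts all $x$ with $\operatorname{ed}(x,w)>Cr$.

We call such a DFA a *$(w,r,C)$-detector*. One always exists because a ball is finite. Our two theorems bound its size.

**Theorem 1.** *There is a constant $a$ such that, for every finite alphabet, every $n\ge4$, every word $w$ with $|w|\le n$, and every $r\le n$, there is a $(w,r,\log^a n)$-detector with at most $2^{\log^a n}$ states.*

**Theorem 2.** *There is a constant $c>0$ such that, for every sufficiently large $n$, there are $w\in\{0,1\}^n$ and $1\le r\le n/2$ for which every $(w,r,\log^c n)$-detector has more than $2^{2^{\log^c n}}$ states. This holds even if the detector only has to be correct on words of length $n$.*

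Call a sample *$(r,C)$-separated* if it splits into normal words and anomalies as follows. The normal words form more than half of the sample and have pairwise distance at most $r$. Every anomaly has distance more than $Cr$ from every normal word.

**Corollary 1.** *Let $n\ge4$ and $r\le n$. For every $(r,\log^a n)$-separated sample of words of length at most $n$, some DFA with at most $2^{\log^a n}$ states accepts exactly the anomalies. In contrast, for all large $n$ there are $r'\le n$ and an $(r',(\log^c n-1)/2)$-separated sample of binary words of length $n$ for which this requires more than $2^{2^{\log^c n}}$ states.*

*Proof.* For the first claim, apply Theorem 1 to any normal word. No labels are needed to find one, since a sample word is normal exactly if it is within distance $r$ of more than half of the sample.

For the second claim, take $w$ and $r$ from Theorem 2 and put $r'=2r$. The sample consists of all words of length $n$ on which the detector's answer is prescribed, with $w$ repeated until the ball forms a majority. ∎

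We prove Theorem 1 in Section 4 and Theorem 2 in Section 5. The two sections have independent notation.

## 4 Small Detectors via Online Learning

We describe a procedure that reads $x$ once and carries polylogarithmically many bits from each letter to the next. Its memory contents will be the states of the DFA. Anything determined by $w$ and the memory is therefore available for free.

### 4.1 Valid Functions

Let $N=2^L$ be the least power of two with $N\ge2n$, so $L\ge3$. Inputs longer than $N$ have distance more than $r$ from $w$ and can be accepted. We identify all letters that do not occur in $w$ and pad $x$ and $w$ to length $N$ with a new blank letter. Padding at most doubles the distance. It does not decrease the distance, since blanks can be erased from any edit sequence. Finally, we extend $w$ by blanks to all integer positions.

A *shift* is an integer in $[-N,N]$. For an interval $I\subseteq[1,N]$, put

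$$g_I(\sigma)=\operatorname{ed}(x[I],w[I+\sigma]),\qquad d_I(\sigma,\tau)=\operatorname{ed}(w[I+\sigma],w[I+\tau]).$$

The function $d_I$ does not depend on $x$. It satisfies $d_I(\sigma,\tau)\le2|\sigma-\tau|$, so both functions are 2-Lipschitz in $\sigma$.

For $I=[p,q]$, a *path from $\sigma$* is a sequence of shifts $\pi(p-1)=\sigma,\pi(p),\dots,\pi(q)$. Let $\operatorname{mis}(\pi)$ count the $i\in I$ with $x_i\ne w_{i+\pi(i)}$, and let $\operatorname{mov}(\pi)=\sum_{i\in I}|\pi(i)-\pi(i-1)|$. Define

$$\operatorname{cost}^K_I(\sigma)=\min_{\pi\text{ from }\sigma}\bigl(\operatorname{mis}(\pi)+K\operatorname{mov}(\pi)\bigr).$$

**Lemma 1.** *Let $K\ge2$ and $\alpha\ge1$.*

*(a) We have $g_I\le\operatorname{cost}_I^K\le(K+1)g_I$.*

*(b) Let $I$ be split into consecutive intervals $I_1,\dots,I_t$, and let $F_s\le\alpha\operatorname{cost}^K_{I_s}$ be $\lambda$-Lipschitz functions. Then $\sum_sF_s\le\alpha\operatorname{cost}_I^{K+t\lambda}$.*

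*Proof.* (a) Changing the shift by $u$ on a suffix costs at most $2|u|$ edits. So the word $(w_{i+\pi(i)})_{i\in I}$ is within distance $2\operatorname{mov}(\pi)$ of $w[I+\sigma]$. It is within distance $\operatorname{mis}(\pi)$ of $x[I]$, which gives the first inequality.

For the second, take an optimal alignment. If $x_i$ is matched to an equal letter $w_{i'}$, put $\pi(i)=i'-i$. Otherwise, put $\pi(i)=\pi(i-1)$. Both $\operatorname{mis}(\pi)$ and $\operatorname{mov}(\pi)$ are at most $g_I(\sigma)$. Clipping $\pi$ to $[-N,N]$ increases neither.

(b) Let $\pi$ be any path from $\sigma$, and let $\sigma_s$ be its value just before $I_s$. Then $F_s(\sigma)\le F_s(\sigma_s)+\lambda\operatorname{mov}(\pi)$. Cutting $\pi$ into pieces gives $\sum_s\operatorname{cost}^K_{I_s}(\sigma_s)\le\operatorname{mis}(\pi)+K\operatorname{mov}(\pi)$. Summing over $s$ proves the claim. ∎

We fix the parameters

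$$H=200L,\qquad \varepsilon=1/H,\qquad T=H^{16},\qquad \Delta_j=H^{15(j+1)}.$$

There are fewer than $e^H$ shifts. A function $F$ on shifts is *$j$-valid on $I$* if

$$F\le(1-21\varepsilon)^{-(j+1)}\operatorname{cost}_I^{\,2+3jT^2}.$$

Lemma 1 has two consequences.

- **(V1)** Let $I$ be split into at most $T$ consecutive intervals, each carrying a $(j-1)$-valid, $3T$-Lipschitz function. If $\Phi$ is their sum, every $F\le\Phi/(1-21\varepsilon)$ is $j$-valid on $I$.
- **(V2)** If $F$ is $j$-valid on $I$ and $j\le L+1$, then $F\le H^{33}g_I$. Here we use $(1-21\varepsilon)^{L+2}\ge1/2$.

### 4.2 Monitors

A *$j$-monitor* starts at some position with a distribution $\nu$ on shifts, its *prior*. It reads letters until it stops or is interrupted. We only run it while the interval $I$ read so far satisfies

$$d_I(\tau,\tau')\le2H^3\Delta_j\quad\text{for all }\tau,\tau'\in\operatorname{supp}\nu.\tag{2}$$

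Under this promise, it must have two properties.

- **(M1)** At all times, including the moment it stops, $d_I(\cdot,\nu)-\Delta_j$ is $j$-valid on $I$.
- **(M2)** If it stops, it outputs a *certificate*. This is a $3T$-Lipschitz function $G$ that is $j$-valid on $I$ and satisfies $0\le G\le3H^5\Delta_j$ and $G(\nu)\ge\Delta_j$. The certificate has a description of $O(H^{29})$ bits that does not refer to $\nu$.

Property (M1) is what the triangle inequality would give if $x[I]$ were within distance $\Delta_j$ of the prior. A certificate is evidence that the prior was a poor prediction.

**Lemma 2.** *For $0\le j\le L$, there is a $j$-monitor that uses $O((j+1)H^{45})$ bits, given access to its prior.*

*Proof.* We use induction on $j$.

*Base case.* The monitor stops as soon as $g_I(\nu)>\Delta_0-1$. By monotonicity, $g_I(\nu)\le\Delta_0$ throughout. Hence, $x[I]$ can be stored exactly as a shift and at most $\Delta_0$ edits. The triangle inequality gives $d_I(\cdot,\nu)-\Delta_0\le g_I$, which implies (M1). The certificate is $\min(g_I,2H^5\Delta_0)/(1-\varepsilon)$. By (2), the truncation has no effect on $\operatorname{supp}\nu$, so (M2) holds.

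*Induction step.* Put $\Delta=\Delta_j$ and $\delta=\Delta_{j-1}$, so that $T\delta=H\Delta$. The monitor works in rounds, as shown in Algorithm 1. Round $s$ reads an interval $I_s$ by running a $(j-1)$-monitor with prior $z_s$. We write $d_s=d_{I_s}$ and

$$D_t=\sum_{s\le t}d_s(\cdot,z_s),\qquad \Gamma_t=\min\bigl(\max(D_t-t\delta,0),\,2H^5\Delta\bigr).$$

> **Algorithm 1** (round $t$ of a $j$-monitor)
>
> 1. Let $\nu_t$ be $\nu$ conditioned on $D_{t-1}\le H^5\Delta$. Let $P_t$ be the Hedge distribution on all shifts for the losses $\ell_1,\dots,\ell_{t-1}$, with $R=4H^5\delta$.
> 2. For intervals $J$ starting at the current position, put $e_J=\min(d_J(\cdot,\nu_t),H^3\delta)$. Let $J^*$ be the shortest one with $e_J(P_t)\ge H\delta$, or the rest of $[1,N]$ if there is none. Let $z_t$ be $P_t$ conditioned on $e_{J^*}<H^3\delta$.
> 3. Run a $(j-1)$-monitor with prior $z_t$ until it returns a certificate $G_t$ or the interval $J$ it has read satisfies $e_J(P_t)\ge H\delta$. If there is no certificate, put $G_t=0$.
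> 4. Put $F_t=\max(G_t,\,d_t(\cdot,z_t)-\delta)$ and $\ell_t=F_t-d_t(\cdot,\nu_t)+20\varepsilon\,e_{I_t}$.
> 5. If $\Gamma_t(\nu)>(1-10\varepsilon)\Delta$, stop and output the compressed form of $\Gamma_t$ defined below. Otherwise, if $t=T$, stop and output the constant function $\Delta$.

The monitor stores the endpoints of its rounds, the certificates $G_s$, and the memory of the running $(j-1)$-monitor. Together with $\nu$, these determine all other objects, including the prior $z_t$. This gives the memory bound. We prove correctness in four steps.

*Step 1: a single round.* By monotonicity, $e_{J^*}(P_t)\le H\delta+1\le2H\delta$. Thus, line 2 removes mass $\mu\le2\varepsilon^2$. On every prefix $J$ of $J^*$, the remaining shifts have distance less than $H^3\delta$ from $\nu_t$. So the recursive call satisfies promise (2). Line 2 removes only the largest values of $e_{J^*}$, and therefore

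$$d_J(z_t,\nu_t)\le2H\delta.\tag{3}$$

By induction, $F_t$ is nonnegative, $3T$-Lipschitz, and $(j-1)$-valid on $I_t$. By (3), the function $b_t=F_t-d_t(\cdot,\nu_t)$ takes values in $[-3H\delta,3H^5\delta]$. Hence, $|\ell_t|\le R$, and the last term of (1) is at most $4\sqrt2\,H^{13.5}\delta\le\varepsilon\Delta$.

Let $\iota=1$ if round $t$ produced a certificate and $\iota=0$ otherwise. Then

$$b_t(P_t)\ge(1-\mu)\bigl(\iota\delta-d_t(z_t,\nu_t)\bigr)-3H\delta\mu\ge(\iota-8\varepsilon)\delta-d_t(z_t,\nu_t).$$

If $\iota=0$, then $\varepsilon e_{I_t}(P_t)\ge\delta$. In both cases, $19e_{I_t}(P_t)\ge19(1-\mu)d_t(z_t,\nu_t)\ge18d_t(z_t,\nu_t)$. Every finished round therefore satisfies

$$\ell_t(P_t)\ge(1-8\varepsilon)\delta-(1-18\varepsilon)\,d_t(z_t,\nu_t).\tag{4}$$

*Step 2: conditioning the prior.* Round $t$ begins only if $\Gamma_{t-1}(\nu)\le\Delta$. Every shift removed in line 1 has $\Gamma_{t-1}\ge H^5\Delta/2$. So the removed mass is at most $2\varepsilon^5$, and $\nu_t$ is well defined. The supports of the $\nu_s$ are decreasing.

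Let $I$ be the union of the first $t$ rounds, the last of which may be unfinished. Subadditivity and (2) give

$$\begin{aligned}\sum_{s\le t}d_s(\sigma,\nu_s)&\ge\sum_{\tau\in\operatorname{supp}\nu_t}\nu(\tau)\,d_I(\sigma,\tau)\\&\ge d_I(\sigma,\nu)-2\varepsilon^5\bigl(d_I(\sigma,\nu)+2H^3\Delta\bigr)\ \ge\ (1-\varepsilon)d_I(\sigma,\nu)-\varepsilon\Delta.\end{aligned}\tag{5}$$

For $\tau\in\operatorname{supp}\nu_s$, monotonicity, (2), and (3) give $d_s(\tau,z_s)\le3H^3\Delta$. So the rounds $s\le t$ with $\tau\in\operatorname{supp}\nu_s$ contribute at most $\min(D_t(\tau),2H^5\Delta)\le t\delta+\Gamma_t(\tau)$ to $D_t(\tau)$. Since $\nu_s\le(1+\varepsilon)\nu$, after $t$ finished rounds we have

$$\sum_{s\le t}d_s(z_s,\nu_s)\le(1+\varepsilon)\bigl(t\delta+\Gamma_t(\nu)\bigr).\tag{6}$$

*Step 3: property (M1).* Let $\Phi_t=\sum_{s\le t}F_s$. Suppose that $t$ rounds are finished and $\Gamma_t(\nu)\le(1-10\varepsilon)\Delta$. We have $\ell_s\le F_s-(1-20\varepsilon)d_s(\cdot,\nu_s)$. Combining this with (1), (4), and (6) yields

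$$\begin{aligned}\Phi_t-(1-20\varepsilon)\sum_{s\le t}d_s(\cdot,\nu_s)&\ge(1-8\varepsilon)t\delta-(1-17\varepsilon)\bigl(t\delta+(1-10\varepsilon)\Delta\bigr)-\varepsilon\Delta\\&\ge9\varepsilon t\delta-(1-25\varepsilon)\Delta.\end{aligned}\tag{7}$$

Now consider any moment of round $t$, including its end. Inequality (7) applies to the first $t-1$ rounds. On the part of round $t$ read so far, $d_t(\cdot,z_t)-\delta$ is $(j-1)$-valid. By (3), it is at least $d_t(\cdot,\nu_t)-\varepsilon\Delta$. Adding it and using (5), we obtain

$$\Phi_{t-1}+d_t(\cdot,z_t)-\delta\ge(1-21\varepsilon)d_I(\cdot,\nu)-(1-23\varepsilon)\Delta\ge(1-21\varepsilon)\bigl(d_I(\cdot,\nu)-\Delta\bigr).$$

By (V1), this proves (M1).

*Step 4: property (M2).* If the monitor outputs the constant $\Delta$, then (7) holds for $t=T$ and gives $\Phi_T\ge8\Delta$. So the constant is $j$-valid.

Otherwise, $\Gamma_t(\nu)>(1-10\varepsilon)\Delta$, and $\Gamma_t\le\Phi_t$ by the definition of $F_s$. To compress $\Gamma_t$, replace each $z_s$ by the uniform distribution on $H^{12}$ independent samples from $z_s$. For fixed $\sigma$, the values $d_s(\sigma,\tau)$ with $\tau\in\operatorname{supp}z_s$ lie in an interval of length $2H^3\delta$. By Hoeffding's inequality, the replacement changes $d_s(\sigma,z_s)$ by more than $\varepsilon^2\delta=\varepsilon\Delta/T$ with probability at most $2e^{-H^2/2}$. Hence, for each $s$, some choice of samples works for all $\sigma$.

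These choices give a function $\tilde\Gamma$ with $|\tilde\Gamma-\Gamma_t|\le\varepsilon\Delta$. The monitor outputs

$$G=\max(\tilde\Gamma-\varepsilon\Delta,0)/(1-12\varepsilon).$$

Since $G\le\Phi_t/(1-21\varepsilon)$, this function is $j$-valid. It is $3T$-Lipschitz, lies in $[0,3H^5\Delta]$, and satisfies $G(\nu)\ge\Delta$. It is described by the endpoints of the rounds and at most $H^{28}$ shifts. ∎

The output mentions none of the certificates $G_s$. This is why descriptions do not grow with $j$.

### 4.3 From Monitors to Detectors

Monitors only provide lower bounds on distances. Nevertheless, they can find a nearly optimal shift.

**Lemma 3.** *There is a procedure with $O(H^{47})$ bits that reads $x[I]$ and returns a shift $\gamma$ with $g_I(\gamma)\le13H^{55}\min_\sigma g_I(\sigma)$.*

*Proof.* Let $g^*=g_I(\sigma^*)$ be the minimum. We keep a shift that matches the input exactly for as long as one exists. Such a shift describes all letters read, so it can be updated. This handles $g^*=0$, and we now assume $g^*\ge1$.

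For every $j\le L$, we run the following search in parallel. Put $\Delta=\Delta_j$ and $\Lambda=3H^5\Delta$. In round $t$, shift $\sigma$ has weight $2^{-\sum_{s<t}G_s(\sigma)/\Lambda}$, and $P_t$ is the corresponding distribution.

Call $\gamma$ a *center* for an interval $J$ if the ball $\{\sigma:d_J(\sigma,\gamma)\le4\Delta\}$ has $P_t$-mass at least $1/2$. Let $J$ be the longest interval from the current position that has a center $\gamma_t$, and let $z_t$ be $P_t$ conditioned on its ball. Run a $j$-monitor with prior $z_t$ until it stops or has read $J$ and one more letter. Throughout, $\operatorname{supp}z_t$ stays within distance $5\Delta$ of $\gamma_t$, so (2) holds. As before, $d_t$ denotes the distance on the interval read.

If the monitor returns a certificate, call it $G_t$. Then $G_t(P_t)\ge\Delta/2$. Otherwise, let $G_t$ be $d_t(\cdot,z_t)-\Delta$ clipped to $[0,4\Delta]$, which is $j$-valid by (M1). In this case, the interval read has no center, and so

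$$G_t(P_t)\ge\mathbb E_{\sigma\sim P_t,\,\tau\sim z_t}\min(d_t(\sigma,\tau),4\Delta)-\Delta\ge\Delta.$$

Since $2^{-y}\le1-y/2$ on $[0,1]$, each round multiplies the total weight by at most $1-1/(12H^5)$.

The search *fails* and ends once it has finished $H^7$ rounds. The total weight is then at most $e^{H-H^2/12}\le1/2$, so $\sum_tG_t\ge\Lambda\ge\Delta$ everywhere. By (V1), (V2), and monotonicity, failure implies $\Delta_j\le H^{33}g^*$. Since $g^*\le N$, search $L$ never fails. The least $j$ whose search has not failed satisfies $\Delta_j\le H^{48}g^*$.

For this $j$, put $\Psi=\sum_td_t(\cdot,\gamma_t)$, including the unfinished round. By (M1), (V1), and (V2), we have $\Psi\le H^{33}g_I+6H^7\Delta_j$. We return a minimizer $\gamma$ of $\Psi$. Then

$$g_I(\gamma)\le g^*+d_I(\gamma,\sigma^*)\le g^*+\Psi(\gamma)+\Psi(\sigma^*)\le g^*+2\Psi(\sigma^*)\le13H^{55}g^*.$$

Each search stores its endpoints, its certificates, and one monitor, which gives the memory bound. ∎

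*Proof (of Theorem 1).* Assign a word $u_I$ to every dyadic interval $I\subseteq[1,N]$. For single positions, let $u_I=x[I]$. For $I=[1,N]$, let $u_I=w[I]$. For all others, let $u_I=w[I+\gamma]$ with $\gamma$ from Lemma 3. Writing $I',I''$ for the halves of $I$, we compute

$$E=\sum_{|I|>1}\operatorname{ed}(u_I,u_{I'}u_{I''}).$$

This needs a counter and, for each level, one running copy of Lemma 3 and one stored shift or letter. The total is $O(H^{48})$ bits.

Subadditivity and the triangle inequality give $E\ge\operatorname{ed}(x,w)$. Conversely, cutting an optimal path shows that the intervals of one level satisfy

$$\sum_I\min_\sigma g_I(\sigma)\le\operatorname{cost}^2_{[1,N]}(0)\le3\operatorname{ed}(x,w).$$

So $\sum_I\operatorname{ed}(u_I,x[I])\le39H^{55}\operatorname{ed}(x,w)$ on each level. Bounding every term of $E$ by the triangle inequality through $x[I]$ gives $E\le78(L+1)H^{55}\operatorname{ed}(x,w)\le H^{56}\operatorname{ed}(x,w)$.

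For the words before padding, $E$ is thus a $2H^{56}$-approximation of their distance. The states of the DFA are the memory contents, including the current position. A state is accepting if supplying the remaining blanks leads to $E>2H^{56}r$. Since $H=O(\log n)$, the theorem follows. ∎

## 5 A Lower Bound via Interactive Proofs

We construct one center and two kinds of inputs from a game with two players and a prover. Inputs of the first kind make every prover lose often and are far from the center. Inputs of the second kind let a prover win almost always and are close to it. We then show that every small DFA confuses two inputs of different kinds.

### 5.1 From Games to Words

Fix integers $R,Q\ge1$ and consider the following ordered tree. Every node of depth less than $R$ has $2Q$ *blocks*, labeled $0,1,0,1,\dots$. Every block has two child nodes, labeled $0$ and $1$. There are $M=(4Q)^R$ leaves. A *tagged word* has one letter per leaf. This letter is a pair consisting of the sequence of child labels on the path to the leaf and an arbitrary *output*.

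Two tagged words $x,y$ define a game with $R$ rounds. Alice descends the tree of $x$, and Bob descends the tree of $y$. In each round:

1. Alice moves to a uniformly random block of her node. Its label $t$ is her private bit.
2. A prover, who knows both words and the past, moves Bob to a block of his node. Its label $t'$ is his private bit.
3. A uniformly random public bit is drawn, and both move to the child with that label.

The prover *loses* if the two final letters differ. A prover is *rigid* if, before each round, it chooses a bit $u$ and then sends Bob to the block $u$ places after Alice's, cyclically. It thereby ensures $t+t'=u$ in $\mathbb F_2$.

**Lemma 4.** *(a) If some rigid prover loses with probability at most $p$, then $\operatorname{ed}(x,y)\le(p+R/Q)M$.*

*(b) If every prover loses with probability at least $p$, then $M-\operatorname{lcs}(x,y)\ge pM/3$.*

*Proof.* (a) Rotating the word below a node by one block costs at most a $1/Q$ fraction of its length. Perform the rotation chosen by the prover, pair the children in order, and use induction on the depth.

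(b) Fix a longest common subsequence, viewed as a matching. Call a block of $x$ *split* if its letters have partners in at least two blocks of the same depth in $y$. As long as Alice enters no split block, the prover sends Bob to a block containing all partners of her block. The tags ensure that all partners of her next node then lie in his next node. Hence, this prover loses only if Alice's leaf is unmatched or lies in a split block.

A split block $X$ contains two consecutive matched letters whose partners lie in different blocks. If the first letter is in child 0 of $X$, then child 1 of its partner's block lies between the two partners. Otherwise, both letters are in child 1, and child 0 of the second partner's block lies between them. In either case, there are at least $|X|/2$ unmatched letters of $y$ between the partners.

These gaps are disjoint for different maximal split blocks. So at most $3(M-\operatorname{lcs}(x,y))$ leaves are losing, and Alice's leaf is uniformly distributed. ∎

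Adjacent letters of a tagged word differ. This allows a short reduction to the binary alphabet.

**Lemma 5.** *Every finite alphabet $\Sigma$ with $|\Sigma|\ge2$ has a code $\operatorname{bin}:\Sigma\to\{0,1\}^\ell$, with $\ell=O(\log|\Sigma|)$, such that the following holds. If $x,y\in\Sigma^M$ and adjacent letters of $x$ differ, then*

$$\ell\,(M-\operatorname{lcs}(x,y))/400\le\operatorname{ed}(\operatorname{bin}(x),\operatorname{bin}(y))\le\ell\operatorname{ed}(x,y).$$

*Proof.* The upper bound holds for every code. Call two codewords *confusable* if they have factors with a common subsequence of length at least $\ell/4$ that omits at most $\ell/100$ letters of the two factors in total. There are at most $\ell^42^{\ell/10}$ choices of factors and omitted positions. For two independent random codewords, each choice succeeds with probability at most $2^{-\ell/4}$. So for some $\ell=O(\log|\Sigma|)$, there is a code in which distinct letters never have confusable codewords.

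Let $e$ be the distance of the encoded words. A longest common subsequence leaves at most $2e$ letters unmatched. Charge to each codeword in $\operatorname{bin}(x)$ its own unmatched letters and the unmatched letters between its first and last partner. Call it *bad* if the charge exceeds $\ell/100$, and *good* otherwise. At most $200e/\ell$ codewords are bad.

The partners of a good codeword meet at most three codewords of $\operatorname{bin}(y)$. One of these contains at least $\ell/4$ of the partners and hence encodes the same letter. This defines a weakly increasing assignment. If two successive good codewords have the same target, they encode equal letters, so a bad codeword lies between them. Therefore, $\operatorname{lcs}(x,y)\ge M-400e/\ell$. ∎

### 5.2 The Stages of the Game

Fix an integer $k\ge3$ and put

$$D=11^k,\qquad J=8D,\qquad h=3J.$$

Let $\mathbb F$ be a field of characteristic two with $8h\le|\mathbb F|<16h$. We call a quantity *polynomial* if it is $D^{O(1)}$.

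We view a bit string $\xi$ of a given length $m$ as an element of $\mathbb F_{2^m}$ and put $\operatorname{Enc}(\xi)=(1,\xi,\dots,\xi^{2D+1})$. By the Vandermonde determinant, any $2D+2$ or fewer distinct encodings are linearly independent over $\mathbb F_2$. In particular, a sum of at most $D$ encodings determines which of them occur an odd number of times.

We say that the prover *shares* a vector $u$ if the players collect vectors $t,t'$ of private bits over several rounds and $u=t+t'$. A rigid prover can share any vector it likes. For an arbitrary prover, $u$ is fixed before later public bits are drawn. Public random strings are drawn in separate rounds, and unused bits are ignored.

During the game, Alice holds a left vertex and Bob holds a right vertex of a bipartite graph. The graph depends only on the public bits.

**Opening.** The prover shares $h$ bits. Bob's share $i\in\{0,1\}^h$ is his *index*. The graph $G_0$ is a star with Alice at the center and leaves $\{0,1\}^h$. Bob holds the leaf $i$.

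**Stage $j$, for $j=1,\dots,J$.** Let $a$ and $b$ be the current vertices in $G_{j-1}$.

1. A uniformly random linear map $\chi$ from left vertices, viewed as bit strings, to $\{0,1\}^\kappa$ is made public. The value of $\kappa$ is fixed below.
2. The prover shares a vector $u_0=t_0+t_0'$.
3. A public bit $\beta$ is drawn. Alice reads a *table* $S:\{0,1\}^h\to\{0,1\}$ that is attached to the node she enters. Let $\tilde S$ be its multilinear extension over $\mathbb F$.
4. For $l=1,\dots,h$, the prover shares $u_l=t_l+t_l'$, and then a uniformly random $\rho_l\in\mathbb F$ is made public.
5. Alice's new vertex is $(a,t_0,\dots,t_h,v)$ with $v=\tilde S(\rho_1,\dots,\rho_h)$. Bob's is $(b,t'_0,\dots,t'_h)$, which inherits the index of $b$.

The vertices of $G_j$ are all tuples of these two forms. Two tuples are adjacent if $ab$ is an edge of $G_{j-1}$ and there are polynomials $f_1,\dots,f_h\in\mathbb F[X]$ of degree at most one such that, for the index $i$ of $b$,

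$$t_0+t_0'=\operatorname{Enc}(\chi(a),i),\qquad t_l+t_l'=\operatorname{Enc}(\chi(a),f_l)\quad(1\le l\le h),\tag{8}$$

$$f_1(i_1)=\beta,\qquad f_{l+1}(i_{l+1})=f_l(\rho_l)\quad(1\le l<h),\qquad f_h(\rho_h)=v.\tag{9}$$

The shared vectors have the lengths required by (8).

A neighbor of a vertex in $G_j$ is determined by a neighbor in $G_{j-1}$ and the $f_l$. So all degrees in all stages are at most $B=2^h|\mathbb F|^{2hJ}$, regardless of $\kappa$. We put $\kappa=\log(8B^{D+1})$. Each stage then adds polynomially many bits to a vertex and takes polynomially many rounds.

A *strategy* attaches a table to every node of Alice's tree that can be entered in step 3. It is *blind* if the two children of each such block carry the same table. Under a blind strategy, $S$ is fixed before $\beta$ is drawn.

**Lemma 6.** *(a) For every strategy, a rigid prover can keep the two vertices adjacent as long as each stage has $S(i)=\beta$, where $i$ is Bob's index.*

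*(b) For every blind strategy and every prover, the final vertices have distance more than $D$ in $G_J$ with probability at least $1/2$.*

*Proof.* (a) The prover shares the vectors in (8) for the polynomials

$$f_l^*(X)=\tilde S(\rho_1,\dots,\rho_{l-1},X,i_{l+1},\dots,i_h).$$

These satisfy (9) if $S(i)=\beta$.

(b) Paths in $G_j$ project to walks in $G_{j-1}$, so the distance never decreases. We claim that a stage beginning at distance at most $D$ increases the distance with conditional probability at least $1/4$.

At most $B^{D+1}$ vertices lie within distance $D$ of $a$. Except with probability $1/8$, no left vertex among them other than $a$ has hash value $\chi(a)$. Assume this, and suppose that the distance does not increase. A shortest path between the new vertices then projects to a shortest path from $a$ to $b$. Only its first edge is incident with $a$.

Sum (8) along this path. The shares of the inner vertices cancel. So each $u_l$ is a sum of at most $D$ encodings, exactly one of which has hash value $\chi(a)$. That encoding belongs to the first edge and is determined by $u_l$ and $\chi(a)$.

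We can therefore decode an index $i$ from $u_0$ before $\beta$ is drawn, and a polynomial $f_l$ from $u_l$ before $\rho_l$ is drawn. If decoding is impossible, we use arbitrary values. The decoded index need not be Bob's. We have shown that the distance increases unless the decoded values satisfy (9) for Alice's value $v$.

Since the strategy is blind, $S(i)=\beta$ has probability $1/2$. Suppose that $S(i)\ne\beta$, and define $f_l^*$ as in (a) for the decoded index. Then (9) forces $f_1\ne f_1^*$ and $f_h(\rho_h)=f_h^*(\rho_h)$. It also forces $f_{l+1}\ne f^*_{l+1}$ whenever $f_l(\rho_l)\ne f_l^*(\rho_l)$. Hence, for some $l$, the distinct polynomials $f_l$ and $f_l^*$ agree at $\rho_l$. This has probability at most $h/|\mathbb F|\le1/8$. The three exceptional probabilities sum to $3/4$, which proves the claim.

Let $Y$ count the stages that begin at distance at most $D$. At most $D$ of them increase the distance, so $\mathbb E Y\le4D$. If the final distance is at most $D$, then $Y=8D$. This has probability at most $1/2$. ∎

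### 5.3 A Distance Test

The game ends with a test that converts distance in $G_J$ into a probability of losing.

An edge of $G_J$ has a *witness*, consisting of the index and, for each stage, Alice's shares and the polynomials $f_l$. Given the public bits, a circuit of polynomial size checks a witness and computes the endpoints $a,b$ of its edge. We let this circuit also compute $\operatorname{Enc}(a)+\operatorname{Enc}(b)$ and the encoding of the witness. Here, vertices are marked with their side and padded to a common length.

Let $\Omega\subseteq\mathbb F_2^m$ be the set of assignments to all wires that arise from accepted witnesses. It is the solution set of a system of equations of degree at most two, one per gate and one for acceptance.

Let $\mathcal F_d$ be the space of functions $\Omega\to\mathbb F_2$ given by polynomials of degree at most $d$. Its dual $\mathcal F_d^*$ is spanned by the evaluations $\operatorname{ev}_e$ with $e\in\Omega$. Since the wires include the encoded witness, any $2D+2$ or fewer distinct evaluations are linearly independent, already on $\mathcal F_1$. For $z\in\mathcal F_2^*$, let $|z|$ be the least number of evaluations that sum to $z$.

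**Lemma 7.** *Let $1\le p\le D/11$, let $Z\in\mathcal F_3^*$, and let $z$ be its restriction to $\mathcal F_2$. For $\lambda\in\mathcal F_1$, define $z_\lambda\in\mathcal F_2^*$ by $z_\lambda(q)=Z(\lambda q)$. If $|z_\lambda|\le p$ for more than a third of all $\lambda$, then $|z|\le10p+1$.*

*Proof.* Let $P=\{\lambda:|z_\lambda|\le p\}$, which contains $0$. Its span $V$ has index at most two in $\mathcal F_1$.

Every element of $V$ is a sum of at most five elements of $P$. Otherwise, a shortest representation of some element has partial sums $v_0,v_3,v_6$ after zero, three, and six terms. The three sets $v_i+P$ would be disjoint, which contradicts the density of $P$.

For $\lambda\in V$, we can thus write $z_\lambda=\sum_e\phi_\lambda(e)\operatorname{ev}_e$ with at most $5p$ nonzero coefficients. Since any $15p$ evaluations are independent, $\phi_\lambda$ is unique and linear in $\lambda$. Let $U$ be the union of the supports of all $\phi_\lambda$. Each $e\in U$ lies in half of these supports, so $|U|\le10p$.

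By independence, for each $e\in U$ there is an $f_e\in\mathcal F_1$ that is $1$ at $e$ and $0$ on the rest of $U$. Since $\lambda^2=\lambda$,

$$\phi_\lambda(e)=Z(\lambda f_e)=Z(\lambda\cdot\lambda f_e)=\phi_\lambda(e)\,\lambda(e).$$

So the linear form $\lambda\mapsto\lambda(e)$ equals $1$ wherever the nonzero linear form $\lambda\mapsto\phi_\lambda(e)$ does. The two forms therefore coincide on $V$. Consequently, $Z'=Z+\sum_{e\in U}\operatorname{ev}_e$ vanishes on $\lambda q$ for all $\lambda\in V$ and $q\in\mathcal F_2$.

If $1\in V$, then $Z'$ vanishes on $\mathcal F_2$, and $|z|\le10p$. Otherwise, write the $i$-th coordinate function as $\omega_i+\lambda_i$ with $\omega_i\in\mathbb F_2$ and $\lambda_i\in V$. Expanding gives $Z'(q)=q(\omega)Z'(1)$ for every polynomial $q$ of degree at most two. If $Z'(1)=0$, we are done as before. If $Z'(1)=1$, then $\omega$ satisfies every defining equation of $\Omega$, because these are zero as functions on $\Omega$. Hence, $\omega\in\Omega$ and $z=\operatorname{ev}_\omega+\sum_{e\in U}\operatorname{ev}_e$. ∎

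Suppose that the players hold additive shares of a vector $z$ in the range of a linear surjection. They *lift* $z$ as follows. Both apply a fixed linear right inverse to their shares. The prover then shares the coordinates of a kernel vector, and each player adds the kernel vector given by their own share. The result is always a sharing of a preimage of $z$, and a rigid prover can obtain any preimage.

Let $W$ be the span of $\operatorname{Enc}(a)+\operatorname{Enc}(b)$ over all edges $ab$ of $G_J$. Applying a functional to the wires that compute this sum defines a linear surjection $\mathcal F_2^*\to W$.

**Test.** Let $a$ and $b$ be the final vertices.

1. The players apply a fixed linear projection onto $W$ to $\operatorname{Enc}(a)$ and $\operatorname{Enc}(b)$, respectively. They treat the results as shares and lift their sum to some $z\in\mathcal F_2^*$.
2. They repeat the following $k$ times. They lift $z$ to some $Z\in\mathcal F_3^*$. Then a uniformly random $\lambda\in\mathcal F_1$ is made public, and they replace $z$ by $z_\lambda$. This map is linear in $Z$, so each player applies it to their own share.
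3. Each player outputs their share and the least vertex of their connected component in $G_J$.

The outputs agree exactly if the components agree and the final $z$ is zero.

**Lemma 8.** *If $a$ and $b$ are adjacent, some rigid prover loses the test with probability $2^{-k}$. If their distance exceeds $D$, every prover loses with probability at least $(2/3)^k$.*

*Proof.* For an edge with wire assignment $e$, the prover first lifts to $\operatorname{ev}_e$. Afterwards, it lifts $\operatorname{ev}_e$ to $\operatorname{ev}_e$ and $0$ to $0$. Each repetition multiplies $z$ by the uniformly random bit $\lambda(e)$.

For the second claim, we may assume that the components agree. Then $\operatorname{Enc}(a)+\operatorname{Enc}(b)$ lies in $W$, and the first $z$ is a preimage of it. If $|z|\le D$, independence of the encodings would give at most $D$ edges whose vertices of odd degree are exactly $a$ and $b$. These edges would contain a path from $a$ to $b$. Hence, $|z|>11^k$.

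By Lemma 7, if $|z|>11^i$ with $1\le i\le k$, then $|z_\lambda|>11^{i-1}$ with probability at least $2/3$, whichever lift was chosen. So the final $z$ is nonzero with probability at least $(2/3)^k$. ∎

All spaces in the test have polynomial dimension. After adding idle rounds, the whole game has a fixed polynomial number $R$ of rounds and outputs of polynomial length. Put $Q=2^kR$. Bob's outputs define a single tagged word $y$. Each strategy defines a tagged word for Alice.

### 5.4 Fooling an Automaton

**Lemma 9.** *Let $\mathcal A$ be a DFA over the tagged letters with at most $2^s$ states, where $s=2^D$. There are a blind strategy with word $x$, a strategy with word $x'$, and a vector $u\in\{0,1\}^h$ such that:*

*(a) $\mathcal A$ reaches the same state on $x$ and $x'$.*

*(b) Under the second strategy, all but a $2^{-k}$ fraction of the leaves have $S(t+u)=\beta$ in all $J$ stages, where $t$ is Alice's share in the opening.*

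*Proof.* Put $\eta_J=0$ and $\eta_j=4\eta_{j+1}+11s/2^h$. Then $\eta_0\le4^{J+1}s/2^h=2^{2-7D}\le2^{-k}$. We prove the following claim by downward induction on $j$.

*Claim.* Fix a node at which stage $j$ has just ended, the tables on the path to it, and a state $q$. (For $j=0$, the opening has just ended.) There is a blind choice of the tables below this node, with word $X$, and for each index $i$ there is a choice with word $X^i$, such that:

- All these words lead from $q$ to the same state.
- On average over $i$, at most an $\eta_j$ fraction of the leaves of $X^i$ are *$i$-bad*, meaning that $S(i)\ne\beta$ in some stage after $j$.

For $j=J$, there is nothing to choose. Let $j<J$. The leaves below the node are partitioned by the equally large blocks in which the bit $\beta$ of stage $j+1$ is drawn. We treat these blocks from left to right. Consider one of them, entered in state $q_0$.

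For each table $S$, attach $S$ to both children. Then fill in the subtrees at the end of stage $j+1$ from left to right, each with the blind word that the claim provides for the current state. This gives words $U_0(S)$ and $U_1(S)$ for the two children. Replacing every inner word $X$ by $X^i$ gives words $U_0^i(S)$ and $U_1^i(S)$ that pass through the same states at the boundaries.

There are $2^{2^h}$ tables. So some family $\mathcal T$ of at least $2^{2^h-2s}$ tables agrees on the state $q_1$ after the first child and the state $q_2$ after the second.

Call $i$ *balanced* if each value of $S(i)$ occurs for at least a quarter of $\mathcal T$. For uniformly random $S\in\mathcal T$, an unbalanced entry $S(i)$ has entropy less than $9/11$. By subadditivity of entropy, there are at most $11s$ unbalanced indices.

For the blind word, and for all unbalanced $i$, use $U_0(S)U_1(S)$ with any fixed $S\in\mathcal T$. For balanced $i$ and each $\beta$, choose $S_\beta\in\mathcal T$ with $S_\beta(i)=\beta$ so that $U_\beta^i(S_\beta)$ has the fewest leaves that are $i$-bad after stage $j+1$. This number is at most four times its average over $\mathcal T$. Use the word $U_0^i(S_0)U_1^i(S_1)$.

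All these words lead from $q_0$ through $q_1$ to $q_2$. On average over $i$, the bad fraction is at most $4\eta_{j+1}+11s/2^h$. This proves the claim.

To construct $x$, apply the claim from left to right to the nodes at the end of the opening. For a vector $u$, replace the word $X$ at each node with opening share $t$ by $X^{t+u}$. This preserves the final state. For uniformly random $u$, every $t+u$ is uniform, so some $u$ gives a bad fraction of at most $\eta_0$. ∎

*Proof (of Theorem 2).* Encode the tagged letters by Lemma 5, which gives a polynomial $\ell$. Put $w=\operatorname{bin}(y)$ and $r=3\cdot2^{-k}\ell M\le|w|/2$.

A binary DFA with at most $2^{2^D}$ states induces a DFA on tagged letters with the same states. Take $x$, $x'$, and $u$ from Lemma 9.

Against $x'$, let a rigid prover share $u$ in the opening and then play as in Lemmas 6(a) and 8. It loses with probability at most $2\cdot2^{-k}$. Lemmas 4(a) and 5 give

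$$\operatorname{ed}(\operatorname{bin}(x'),w)\le r.$$

Against $x$, every prover loses with probability at least $\frac12(2/3)^k$, by Lemmas 6(b) and 8. Lemmas 4(b) and 5 give

$$\operatorname{ed}(\operatorname{bin}(x),w)\ge\frac{(2/3)^k\,\ell M}{2400}=\frac{(4/3)^k}{7200}\,r.$$

The DFA reaches the same state on both words. So it is not a detector for any gap below $(4/3)^k/7200$.

Finally, $\log|w|=\log\ell+R\log(4Q)\le2^{bk}$ for an absolute constant $b$. Given a large $n$, choose $k=\lfloor(\log\log n)/b\rfloor$. Pad $w$ and both inputs to length $n$ with a common suffix. This preserves their distances and the equality of the final states. Both $(4/3)^k/7200$ and $D=11^k$ exceed $\log^c n$ for a sufficiently small constant $c>0$ and all large $n$. ∎

## 6 Conclusion

We have determined, up to the exponent, the gap in Levenshtein distance that guarantees an anomaly detector of quasi-polynomial size for a single cluster. A large enough power of $\log n$ always suffices, whatever the size of the sample. A small enough power does not, even for binary words. The latter limitation applies to every learner that outputs an error-free DFA, independently of its objective and running time.

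Three questions remain open. First, the correct exponent of the gap is unknown: our construction gives $O(\log^{56}n)$, and we have optimized neither bound. Second, we do not know which gap guarantees detectors of polynomial size. Third, our lower bound chooses its two inputs after seeing the automaton. A constant gap might therefore suffice if the detector may misclassify a small fraction of a given sample.

## References

1. Andoni, A., Krauthgamer, R., Onak, K.: Polylogarithmic approximation for edit distance and the asymmetric query complexity. FOCS (2010). arXiv:1005.4033
2. Bhattacharyya, A., Kopparty, S., Schoenebeck, G., Sudan, M., Zuckerman, D.: Optimal testing of Reed–Muller codes. FOCS (2010)
3. Cesa-Bianchi, N., Lugosi, G.: Prediction, Learning, and Games. Cambridge University Press (2006)
4. Chen, L., Goldwasser, S., Lyu, K., Rothblum, G.N., Rubinstein, A.: Fine-grained complexity meets IP = PSPACE. SODA (2019)
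5. Cheng, K., Jin, Z., Li, X., Zheng, Y.: Space efficient deterministic approximation of string measures. arXiv:2002.08498 (2020)
6. Ergün, F., Jowhari, H.: On distance to monotonicity and longest increasing subsequence of a data stream. SODA (2008)
7. Farhadi, A., Hajiaghayi, M., Rubinstein, A., Seddighin, S.: Asymmetric streaming algorithms for edit distance and LCS. arXiv:2002.11342 (2020)
8. Freund, Y., Schapire, R.E.: A decision-theoretic generalization of on-line learning and an application to boosting. J. Comput. Syst. Sci. 55(1) (1997)
9. Gál, A., Gopalan, P.: Lower bounds on streaming algorithms for approximating the length of the longest increasing subsequence. SIAM J. Comput. 39(8) (2010)
10. Khot, S., Naor, A.: Nonembeddability theorems via Fourier analysis. Math. Ann. 334 (2006)
11. Khot, S., Saket, R.: Hardness of coloring 2-colorable 12-uniform hypergraphs with $2^{(\log n)^{\Omega(1)}}$ colors. FOCS (2014)
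12. Levenshtein, V.I.: Binary codes capable of correcting deletions, insertions, and reversals. Soviet Physics Doklady 10(8) (1966)
13. Li, X., Zheng, Y.: Lower bounds and improved algorithms for asymmetric streaming edit distance and longest common subsequence. arXiv:2103.00713 (2021)
14. Lund, C., Fortnow, L., Karloff, H., Nisan, N.: Algebraic methods for interactive proof systems. J. ACM 39(4) (1992)
15. Lutz, S., Kaminskyi, D., Wittbold, F., Dierl, S., Howar, F., König, B., Müller, E., Neider, D.: Unsupervised automata learning via discrete optimization. arXiv:2303.14111
16. Naumovitz, T., Saks, M.: A polylogarithmic space deterministic streaming algorithm for approximating distance to monotonicity. SODA (2015)
17. OpenAI: Edit distance in $\ell_1$: matching bounds up to constants in the exponent. Preprint, github.com/openai/math (2026)
18. OpenAI: Tree constructions for the $\ell_1$ distortion of binary edit distance. Preprint, github.com/openai/math (2026)
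19. Saks, M., Seshadhri, C.: Space efficient streaming algorithms for the distance to monotonicity and asymmetric edit distance. SODA (2013)
20. Schulz, K.U., Mihov, S.: Fast string correction with Levenshtein automata. Int. J. Doc. Anal. Recognit. 5(1) (2002)
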